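\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}

\title[Sensor sets for system identification]{Sensor Sets for System Identification in Dynamical Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{2020 Mathematics Subject Classification: 94A20, 94A12, 42C15, 93B30.\\
\indent Key words. Dynamical sampling, system identification, irregular sampling, stability.}

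\begin{document}

\begin{abstract}
An unknown signal $x\in\ell^2(\Z)$ evolves by repeated convolution with an unknown filter $a\in\ell^1(\Z)$ and is observed on a set of sensors. For low pass filters, meaning that $\hat a$ is real, even and strictly decreasing on $[0,\pi]$, Tang proved that $2m$ time levels on the lattice $m\Z$ determine $a$ and $x$ if $\hat x\ne0$ almost everywhere. We show that the lattice can be replaced by any four sensors, provided they are read at all times, and that no three sensors work for all such signals. We also relax the hypothesis on $x$ to one that is necessary and sufficient, both for four sensors and for $2m$ levels on the lattice. Two further results use finitely many time levels on irregular sets. Among symmetric filters supported in $[-r,r]$ with $a(1)>0$, every set with gaps at most $m$ determines the filter and any nonzero signal from $48r^2m$ levels. For low pass filters with a common bound and a common modulus of strict decrease, we characterize the sets on which finitely many levels give Lipschitz stable recovery of $x$ and $a*x$. These include sets of arbitrarily small density, but no proper sublattice.
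\end{abstract}

\maketitle

\section{Introduction}

\subsection{Sensors in dynamical sampling}
A sensor is usually costly to install and cheap to read again. Dynamical sampling takes advantage of this: when a field evolves by a linear law, later readings at one location carry information about earlier values at other locations \cite{LV,ADK}. We refer to \cite{survey} for an account of the subject. In practice the number of sensors is limited, their positions may be dictated by the terrain, and the law of evolution may have to be learned from the same readings.

When the law is known, much is understood about the choice of sensors. The spectral theorem describes when the iterates of a self-adjoint operator give complete information \cite{ACCMP}. For diffusion-type convolutions, recovery from a proper sublattice is unstable, and stability can be restored by periodic nonuniform patterns \cite{LV,ADK}. Stable recovery limits the gaps between sensors \cite{flow} and is impossible with finitely many of them \cite{HNTX}. This paper is about the choice of sensors when the law is unknown.

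\subsection{Problem statement}
Let $x\in\ell^2(\Z)$ be the initial state and let $Ax=a*x$ with $a\in\ell^1(\Z)$. The state at time $l$ is $A^lx=a^l*x$. Given a sensor set $\Omega\subset\Z$ and a number of time levels $N\in\N\cup\{\infty\}$, we observe
\begin{equation}\label{samples}
(a^l*x)(k),\qquad k\in\Omega,\quad 0\le l<N .
\end{equation}
Our question is the following.

\medskip
\textit{For which sets $\Omega$ do the samples \eqref{samples} determine both $a$ and $x$? When are finitely many time levels enough, and when is the recovery stable?}
\medskip

Aldroubi and Krishtal \cite{AK} treated a subgroup of a finite cyclic group by Prony's method. Tang \cite{Tang} carried this over to $\Z$. The main theorem of \cite{Tang} says that $\Omega=m\Z$ and $N=2m$ determine a low pass filter $a$ and a signal $x$ whose Fourier transform is nonzero almost everywhere. Noise and outliers were studied later in \cite{noise,CHWY}, again with uniformly spaced sensors. In these works the lattice is essential, because Poisson summation reduces the problem to exponential sums with $m$ terms. The characterization of sensor sets for joint recovery on $\Z$ is listed as future work in \cite{HNTX}.

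The closest result with few sensors that we know is due to Beinert and Hasannasab \cite[Section 6]{BH}. On a finite cyclic group, they identify a low pass kernel and a signal from phaseless samples taken with two real or four complex sampling vectors, under nondegeneracy conditions on the kernel, the signal and the vectors. Their proof also uses Prony's method, which needs isolated eigenvalues. The operators considered here have none.

Our main result, Theorem \ref{main}, shows that for low pass filters and $N=\infty$ any four sensors do the work of the whole lattice, wherever they are placed. It identifies exactly the signals for which recovery is possible, and it contains the theorem of \cite{Tang}, with the same $N=2m$, as a special case. The idea is that two low pass filters with the same samples differ by an increasing change of frequency. The graph of this change of frequency must meet the diagonal, and we prove that with four sensors it cannot leave the diagonal again.

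\subsection{Notations}
We write $\hat c(\theta)=\sum_{k}c(k)e^{-ik\theta}$ for $\theta\in\R/2\pi\Z$, and $\|\cdot\|$ for the $\ell^2$ norm. Convolution with $a$ and $b$ is denoted by $A$ and $B$, and $f(A)$ is the Fourier multiplier with symbol $f\circ\hat a$. A set $\Omega$ has \emph{gaps at most $m$} if any $m$ consecutive integers include a point of $\Omega$.

\begin{definition}
The class $\cA$ of \emph{low pass filters} consists of all $a\in\ell^1(\Z)$ such that $\hat a$ is real, even and strictly decreasing on $[0,\pi]$. We do not normalize $\hat a(0)$.
\end{definition}

\begin{definition}
Let $X$ be the class used in \cite{Tang}, of all $x\in\ell^2(\Z)$ with $\hat x\neq0$ almost everywhere. Let $X_*$ be the class of all $x\in\ell^2(\Z)$ for which there is no nonempty open interval $I\subset(0,\pi)$ with $\hat x=0$ almost everywhere on $I\cup(-I)$.
\end{definition}

The class $X_*$ contains $X$. It also contains signals whose Fourier transform vanishes outside a set of arbitrarily small measure.

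\begin{definition}
Two pairs $(a,x)$ and $(b,z)$ \emph{agree on $(\Omega,N)$} if they have the same samples \eqref{samples}. A pair in $\cA\times\ell^2(\Z)$ is \emph{determined by $(\Omega,N)$} if no other pair in $\cA\times\ell^2(\Z)$ agrees with it on $(\Omega,N)$.
\end{definition}

Section \ref{sec:four} proves the four-sensor theorem and shows that four is optimal. Section \ref{sec:fir} treats symmetric filters of finite impulse response on arbitrary sets with bounded gaps, with a number of time levels linear in the gap. Section \ref{sec:stable} characterizes the sets that allow stable recovery in finite time for low pass filters. Section \ref{sec:end} states what remains open.

\section{Noise-free recovery}\label{sec:four}

For a finite set $\Omega$ with $|\Omega|\ge2$, define the following vectors and subspaces of $\C^\Omega$:
\begin{gather*}
\be(\theta)=(e^{ik\theta})_{k\in\Omega},\qquad
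V(\theta)=\operatorname{span}\{\be(\theta),\be(-\theta)\},\\
\bv_x(\theta)=\hat x(\theta)\be(\theta)+\hat x(-\theta)\be(-\theta).
\end{gather*}
Call $\theta$ \emph{degenerate} if $\dim V(\theta)=1$, that is, if $e^{2ik\theta}$ is the same for all $k\in\Omega$. Only finitely many points of $[0,\pi]$ are degenerate. For $a\in\cA$, Fourier inversion gives
\begin{equation}\label{moments}
(a^l*x)|_\Omega=\frac1{2\pi}\int_0^\pi\hat a(\theta)^l\,\bv_x(\theta)\,d\theta .
\end{equation}
As in the case of a known operator \cite{ACCMP}, we read the samples as moments of a spectral measure.

\begin{lemma}\label{change}
Let $2\le|\Omega|<\infty$, $a,b\in\cA$, $x\in X_*$ and $z\in\ell^2(\Z)$. Suppose that $(a,x)$ and $(b,z)$ agree on $(\Omega,\infty)$. Then there is a continuous, strictly increasing map $\Phi:[0,\pi]\to[0,\pi]$ such that $\hat a=\hat b\circ\Phi$ on $[0,\pi]$ and
\begin{equation}\label{incidence}
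\bv_x(\theta)\in V(\Phi(\theta))\quad\text{for almost every }\theta .
\end{equation}
If $\Phi$ is the identity, then $(a,x)=(b,z)$.
\end{lemma}

\begin{proof}
Regard $\hat a$ and $\hat b$ as homeomorphisms of $[0,\pi]$ onto intervals $J_a$ and $J_b$. Let $\mu$ be the image of the vector measure $\bv_x\,d\theta$ under $\hat a$, and $\nu$ the image of $\bv_z\,d\theta$ under $\hat b$. By \eqref{moments} these compactly supported measures have the same moments, so $\mu=\nu$ by the Weierstrass theorem.

Since $x\in X_*$ and the degenerate points are finite in number, $\bv_x$ does not vanish almost everywhere on any interval. Hence the support of $\mu$ is all of $J_a$. It follows that $J_a\subset J_b$, and we can put $\Phi=\hat b^{-1}\circ\hat a$.

Let $\Pi(\phi)$ be the orthogonal projection onto $V(\phi)^\perp$. It is bounded, and continuous off a finite set. For a Borel set $E\subset[0,\pi]$, integrate $\Pi\circ\hat b^{-1}$ over $\hat a(E)$ against $\mu=\nu$. This gives
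\[
\int_E\Pi(\Phi(\theta))\bv_x(\theta)\,d\theta=\int_{\Phi(E)}\Pi(\phi)\bv_z(\phi)\,d\phi=0,
\]
which proves \eqref{incidence}. If $\Phi$ is the identity, then $a=b$. Now $\mu=\nu$ gives $\bv_x=\bv_z$ almost everywhere, and so $x=z$.
\end{proof}

In the determinants below, the rows are indexed by $k\in\Omega$.

\begin{lemma}\label{local}
Let $|\Omega|\in\{3,4\}$ and $\theta_0\in[0,\pi]$.
\begin{enumerate}
\item If $\theta_0$ is not degenerate, then neither $e^{2ik\theta_0}$ nor $e^{-2ik\theta_0}$ coincides on $\Omega$ with an affine function of $k$.
\item If $\theta_0$ is not degenerate and $|\Omega|=4$, then
\[
g(s)=\det\big[e^{iks},\ ke^{iks},\ e^{-iks},\ ke^{-iks}\big]
\]
satisfies $g(\theta_0)\ne0$ or $g'(\theta_0)\ne0$.
\item Let $\theta_0$ be degenerate. If $\alpha,\beta$ are small enough, distinct, nonzero and of the same sign, then any $|\Omega|$ of the four vectors $\be(\pm(\theta_0+\alpha))$, $\be(\pm(\theta_0+\beta))$ are linearly independent.
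\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $|c_1k+c_0|^2=1$ at three real points, then $c_1=0$. So an affine function of modulus one on $\Omega$ is constant.

(2) Put $w_k=e^{2iks}$. Multiplying row $k$ by $e^{iks}$ gives
\[
G(s):=e^{is\sum_{k\in\Omega}k}\,g(s)=\det[w_k,\ kw_k,\ 1,\ k].
\]
Differentiating column by column, we get
\[
G'(s)=2i\det[w_k,\ k^2w_k,\ 1,\ k].
\]
Suppose that $g$ and $g'$ vanish at $s=\theta_0$. Then so do $G$ and $G'$. By (1), the columns $w_k,1,k$ are independent. Hence there are $c_1,c_2\in\C$ and affine functions $q_1,q_2$ with
\[
(k-c_1)w_k=q_1(k),\qquad (k^2-c_2)w_k=q_2(k)\qquad(k\in\Omega).
\]
The equality $|q_1(k)|^2=|k-c_1|^2$ holds at four real points, hence for all real $k$. So $q_1$ has degree exactly one. Eliminating $w_k$, we see that
\[
(k^2-c_2)\,q_1(k)-(k-c_1)\,q_2(k)
\]
is a polynomial of degree exactly three with four roots. This is impossible.

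(3) Let $\omega$ be the common value of $e^{2ik\theta_0}$ and let $U=\operatorname{diag}(e^{ik\theta_0})$. Then $\be(\theta_0+\alpha)=U\be(\alpha)$ and $\be(-\theta_0-\alpha)=\bar\omega\,U\be(-\alpha)$. The numbers $\pm\alpha,\pm\beta$ are distinct. So it suffices to show that $\be(\alpha_1),\dots,\be(\alpha_n)$ are independent for small distinct $\alpha_j$, where $n=|\Omega|$. Passing to divided differences of the columns shows that
\[
\frac{\det[\be(\alpha_1),\dots,\be(\alpha_n)]}{\prod_{j<j'}(\alpha_{j'}-\alpha_j)}
\longrightarrow\det\Big[\frac{(ik)^j}{j!}\Big]_{k\in\Omega,\ 0\le j<n}
\]
as all $\alpha_j\to0$. The limit is a nonzero multiple of the Vandermonde determinant of $\Omega$.
\end{proof}

Define
\[
\Delta(\theta,\phi)=
\begin{cases}
\det[\be(\theta),\be(\phi),\be(-\theta),\be(-\phi)]&\text{if }|\Omega|=4,\\
\det[\be(\theta),\be(\phi),\be(-\phi)]&\text{if }|\Omega|=3.
\end{cases}
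\]
The zero set of $\Delta$ can have many branches off the diagonal. For $\Omega\subset m\Z$, for instance, it contains all the lines $\theta\pm\phi\in\frac{2\pi}{m}\Z$. The next proposition shows that an increasing graph cannot follow such branches.

\begin{proposition}\label{rigid}
Let $|\Omega|\in\{3,4\}$ and let $\Phi:[0,\pi]\to[0,\pi]$ be continuous and strictly increasing. If $\Delta(\theta,\Phi(\theta))=0$ for all $\theta$, then $\Phi$ is the identity.
\end{proposition}

\begin{proof}
The set of fixed points of $\Phi$ is closed, and it is nonempty by the intermediate value theorem. It is enough to show that it is open in $[0,\pi]$. Suppose that a fixed point $\theta_0$ is a limit of points $\theta$ with $\phi:=\Phi(\theta)\ne\theta$. Then $\alpha=\theta-\theta_0$ and $\beta=\phi-\theta_0$ are distinct and tend to $0$. By strict monotonicity they are nonzero and of the same sign. We show that $\Delta(\theta,\phi)\neq0$ when $\theta$ is close to $\theta_0$, which is a contradiction.

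If $\theta_0$ is degenerate, this is Lemma \ref{local}(3). If $\theta_0$ is not degenerate and $|\Omega|=3$, then
\[
\frac{\Delta(\theta,\phi)}{\theta-\phi}\longrightarrow
\det[ike^{ik\theta_0},\ e^{ik\theta_0},\ e^{-ik\theta_0}],
\]
and the limit is nonzero by Lemma \ref{local}(1).

Finally, let $\theta_0$ be nondegenerate and $|\Omega|=4$. Write $\theta=s+d$ and $\phi=s-d$. Since $\alpha$ and $\beta$ have the same sign,
\begin{equation}\label{cone}
0<|d|<|s-\theta_0| .
\end{equation}
Column operations give $\Delta(\theta,\phi)=4d^2H(s,d)$, where
\[
H(s,d)=\det\Big[e^{iks}\cos kd,\ e^{iks}\frac{\sin kd}{d},\ e^{-iks}\cos kd,\ e^{-iks}\frac{\sin kd}{d}\Big].
\]
The function $H$ is entire and even in $d$, and $H(s,0)=g(s)$. Thus $|H(s,d)-g(s)|\le Cd^2$ near $(\theta_0,0)$. By Lemma \ref{local}(2), there is $c>0$ with $|g(s)|\ge c|s-\theta_0|$ near $\theta_0$. Using \eqref{cone}, we obtain
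\[
|H(s,d)|\ge c|s-\theta_0|-C|s-\theta_0|^2>0
\]
when $\theta$ is close enough to $\theta_0$.
\end{proof}

\begin{theorem}\label{main}
Let $a\in\cA$ and $x\in\ell^2(\Z)$, and let $\Omega\subset\Z$ be any set with at least four elements. The following are equivalent:
\begin{enumerate}
\item $x\in X_*$;
\item $(a,x)$ is determined by $(\Omega,\infty)$.
\end{enumerate}
If $\Omega$ contains a coset of $m\Z$, they are also equivalent to
\begin{enumerate}
\item[(3)] $(a,x)$ is determined by $(\Omega,2m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). Keep only four sensors. Let $(b,z)$ agree with $(a,x)$ on $(\Omega,\infty)$ and take $\Phi$ from Lemma \ref{change}. For a dense set of $\theta$, the vector $\bv_x(\theta)$ is a nonzero element of $V(\theta)\cap V(\Phi(\theta))$, and so $\Delta(\theta,\Phi(\theta))=0$. By continuity this holds for all $\theta$. Proposition \ref{rigid} shows that $\Phi$ is the identity, and Lemma \ref{change} gives $(b,z)=(a,x)$.

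(2)$\Rightarrow$(1). Suppose that $\hat x=0$ almost everywhere on $I\cup(-I)$. Fix $\theta_1\in I$ and put $c=\hat a(\theta_1)$. Choose a smooth even function $\psi$ on the circle, supported in $I\cup(-I)$, with $0\le\psi\le\psi(\theta_1)=\frac12$, which is nondecreasing on $[0,\theta_1]$ and nonincreasing on $[\theta_1,\pi]$. Define
\[
\hat b=c+(1-\psi)(\hat a-c).
\]
Products of absolutely convergent Fourier series are absolutely convergent, so $b\in\ell^1(\Z)$. The function $(1-\psi)|\hat a-c|$ is strictly decreasing on $[0,\theta_1]$ and strictly increasing on $[\theta_1,\pi]$, so $b\in\cA$. We have $b\neq a$, but $b^l*x=a^l*x$ for every $l$.

(2)$\Leftrightarrow$(3). Clearly (3) implies (2). For the converse, it is enough to show that two pairs which agree on a coset of $m\Z$ for $l<2m$ agree there for all $l$, because we can then apply (1)$\Rightarrow$(2) to the coset. After a translation the coset is $m\Z$. By Poisson summation, agreement at time $l$ means that
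\[
\sigma_l(\theta)=\sum_{j=0}^{m-1}\big(\hat a^l\hat x-\hat b^l\hat z\big)\Big(\theta+\frac{2\pi j}m\Big)
\]
vanishes almost everywhere. For fixed $\theta$, the sequence $l\mapsto\sigma_l(\theta)$ is a sum of $2m$ geometric sequences, so it satisfies a monic linear recurrence of order $2m$. If its first $2m$ terms vanish, all of them do.
\end{proof}

We now describe what happens with fewer sensors.

\begin{proposition}\label{fewer}
Let $a\in\cA$.
\begin{enumerate}
\item If $|\Omega|=3$ and $|\hat x(\theta)|\ne|\hat x(-\theta)|$ almost everywhere, then $(a,x)$ is determined by $(\Omega,\infty)$.
\item If $|\Omega|\le3$ and $\hat a\in C^1$, there is a real signal $x\in X$ such that $(a,x)$ is not determined by $(\Omega,\infty)$.
\item If $|\Omega|\le2$ and $\hat a\in C^1$, there is no $x\in\ell^2(\Z)$ for which $(a,x)$ is determined by $(\Omega,\infty)$.
\end{enumerate}
\end{proposition}

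\begin{proof}
(1) Here $x\in X_*$. Let $(b,z)$ agree with $(a,x)$ and take $\Phi$ from Lemma \ref{change}. The spaces $V(\phi)$ are closed under conjugation, and
\[
\overline{\hat x(\theta)}\,\bv_x(\theta)-\hat x(-\theta)\,\overline{\bv_x(\theta)}
=\big(|\hat x(\theta)|^2-|\hat x(-\theta)|^2\big)\be(\theta).
\]
So \eqref{incidence} gives $\be(\theta)\in V(\Phi(\theta))$ almost everywhere. Hence $\Delta(\theta,\Phi(\theta))=0$ for all $\theta$, and Proposition \ref{rigid} applies.

For (2) and (3) we may assume that $|\Omega|=3$ and $|\Omega|=2$, respectively. Choose a compact interval $I\subset(0,\pi)$ without degenerate points, and a smooth diffeomorphism $\Phi\neq\mathrm{id}$ of $[0,\pi]$ that is the identity outside $I$. Let $\hat b$ be the even extension of $\hat a\circ\Phi^{-1}$. It is of class $C^1$, so $b\in\cA$, and $b\ne a$.

Suppose that $x$ satisfies \eqref{incidence} on $I$. Define $z$ by $\hat z=\hat x$ outside $I\cup(-I)$ and
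\[
\Phi'(\theta)\,\bv_z(\Phi(\theta))=\bv_x(\theta),\qquad\theta\in I .
\]
The vectors $\be(\phi),\be(-\phi)$ are uniformly independent on $I$, so $z\in\ell^2(\Z)$. A change of variable in \eqref{moments} shows that $(a,x)$ and $(b,z)$ agree on $(\Omega,\infty)$.

If $|\Omega|=2$, then $V(\phi)=\C^2$ on $I$ and every $x$ satisfies \eqref{incidence}. This proves (3). If $|\Omega|=3$, then $V(\theta)\cap\R^3$ and $V(\Phi(\theta))\cap\R^3$ are planes in $\R^3$. Choose measurably a unit vector in their intersection, and define $\hat x$ on $I\cup(-I)$ so that $\bv_x(\theta)$ is this vector. Then $\hat x(-\theta)=\overline{\hat x(\theta)}$, and these numbers are nonzero and bounded. Putting $\hat x=1$ elsewhere proves (2).
\end{proof}

Theorem \ref{main} and Proposition \ref{fewer}(2) together characterize the sensor sets for unlimited observation time.

\begin{corollary}
A set $\Omega\subset\Z$ has the property that $(\Omega,\infty)$ determines every pair in $\cA\times X$ if and only if $|\Omega|\ge4$.
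\end{corollary}

If the filter and the signal both have a known finite support, as in the algorithms of \cite{Tang}, then four sensors need only finitely many readings.

\begin{corollary}
Let $|\Omega|=4$ and $r\in\N$. There is $N=N(\Omega,r)<\infty$ with the following property. If $a,b\in\cA$, $x\ne0$ and $z$ are all supported in $[-r,r]$, and $(a,x)$ and $(b,z)$ agree on $(\Omega,N)$, then $(a,x)=(b,z)$.
\end{corollary}

\begin{proof}
The differences $(a^l*x-b^l*z)(k)$, with $k\in\Omega$ and $l\ge0$, are polynomials in the finitely many entries of $a,b,x,z$. By Hilbert's basis theorem, their ideal is generated by those with $l<N$ for some $N$. Thus agreement on $(\Omega,N)$ implies agreement on $(\Omega,\infty)$. Since $x\in X$, Theorem \ref{main} applies.
\end{proof}

\section{Recovery in finite time}\label{sec:fir}

We now keep $x\in\ell^2(\Z)$ arbitrary and replace the lattice $m\Z$ by any set with gaps at most $m$. The filter will have finite impulse response, but its symbol need not be real or monotone.

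\begin{definition}
Let $\cF_r$ be the set of complex filters supported in $[-r,r]$ such that $a(k)=a(-k)$ for all $k$ and $a(1)>0$. The \emph{radius} of $a$ is the largest $p$ with $a(p)\ne0$.
\end{definition}

Every $a\in\cA$ supported in $[-r,r]$ belongs to $\cF_r$, because
\[
a(1)=\frac1\pi\int_0^{\pi/2}\big(\hat a(\theta)-\hat a(\pi-\theta)\big)\cos\theta\,d\theta>0 .
\]

In place of Poisson summation we use a bound for the number of zeros of a linear recurrence over a function field. The Wronskian method behind it is standard in that subject; see \cite{BM,FP}. We prove the form that we need.

\begin{lemma}\label{wronski}
Let $\zeta_1,\dots,\zeta_n$ be holomorphic and without zeros on a disc, and suppose that no ratio $\zeta_i/\zeta_j$ with $i\ne j$ is constant. Let $c_1,\dots,c_n$ be meromorphic on the disc and not all zero. Then $\sum_ic_i\zeta_i^k$ vanishes identically for at most $\binom n2$ integers $k$.
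\end{lemma}

\begin{proof}
Dropping terms, we may assume that no $c_i$ is zero. By induction on $j$,
\[
(c_i\zeta_i^k)^{(j)}=c_i\zeta_i^k\,P_{ij}(k),
\]
where $P_{ij}$ is a polynomial in $k$ of degree at most $j$ with meromorphic coefficients, and its coefficient of $k^j$ is $(\zeta_i'/\zeta_i)^j$. Let $W(k)=\det[P_{ij}(k)]_{1\le i\le n,\,0\le j<n}$. This polynomial has degree at most $\binom n2$. Its coefficient of $k^{\binom n2}$ is the Vandermonde determinant of the functions $\zeta_i'/\zeta_i$, which are distinct by hypothesis. So $W$ is a nonzero polynomial over the field of meromorphic functions, and it has at most $\binom n2$ roots. If $\sum_ic_i\zeta_i^k\equiv0$, then the Wronskian of the summands vanishes, and so $W(k)=0$.
\end{proof}

\begin{proposition}\label{dimension}
Let $a\neq b$ be filters in $\cF_r$ with radii $p$ and $q$. Let $I$ be a set of $\lambda$ consecutive integers that contains at least $8r^2$ points of $\Omega$, and let $M\in\N$. Let $Z$ be the space of pairs $(u,v)$, with $u$ defined on $I+[-pM,pM]$ and $v$ on $I+[-qM,qM]$, such that
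\begin{equation}\label{constraints}
(a^l*u)(k)-(b^l*v)(k)=0,\qquad k\in\Omega\cap I,\quad 0\le l\le M .
\end{equation}
Then $\dim Z<2\lambda$.
\end{proposition}

\begin{proof}
Write $a[\zeta]=\sum_ka(k)\zeta^k$. Convolution with $a$ multiplies the sequence $(\zeta^k)_{k\in\Z}$ by $a[\zeta]$. Let $t$ range over a disc that contains no critical value of $a[\cdot]$ or $b[\cdot]$. There the equation $a[\zeta]=t$ has $2p$ distinct nonzero holomorphic roots, and $b[\zeta]=t$ has $2q$. List them together as $\zeta_1(t),\dots,\zeta_n(t)$, where $n=2p+2q\le4r$. None of them is constant.

Suppose that $\zeta_i=c\,\zeta_j$ for a constant $c$ and some $i\neq j$. Let $f,g\in\{a,b\}$ be the filters to which $\zeta_i$ and $\zeta_j$ belong. Then $f[c\zeta]=g[\zeta]$ identically. Comparing the coefficients of $\zeta$ and $\zeta^{-1}$ gives $cf(1)=g(1)=c^{-1}f(1)$. Since $f(1),g(1)>0$, we get $c=1$ and then $f=g$. As $a\ne b$, this makes $\zeta_i$ and $\zeta_j$ two equal roots of the same equation, which is excluded.

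So Lemma \ref{wronski} applies. Since $\binom n2<8r^2$, the matrix $[\zeta_i^k]$ with rows $k\in\Omega\cap I$ has rank $n$ over the meromorphic functions. Choose a set $\Omega_0$ of $n$ rows whose determinant is not identically zero.

We claim that the $n(M+1)$ equations \eqref{constraints} with $k\in\Omega_0$ are linearly independent. Suppose that their combination with coefficients $\gamma_{kl}$ is zero. Apply it to the pair in which the component belonging to $\zeta_i$ is $k\mapsto\zeta_i(t)^k$ and the other component is $0$. We obtain
\[
\sum_{k\in\Omega_0}\Big(\sum_{l=0}^M\gamma_{kl}t^l\Big)\zeta_i(t)^k=0,\qquad i=1,\dots,n .
\]
By the choice of $\Omega_0$, each inner polynomial is zero, which proves the claim. There are $2\lambda+nM$ unknowns, so $\dim Z\le2\lambda-n$.
\end{proof}

\begin{theorem}\label{gaps}
Let $\Omega\subset\Z$ have gaps at most $m$ and let $N\ge48r^2m$. Let $a,b\in\cF_r$ and $x,z\in\ell^2(\Z)$ with $x\neq0$. If $(a,x)$ and $(b,z)$ agree on $(\Omega,N)$, then $(a,x)=(b,z)$. If the gaps of $\Omega$ are unbounded, this conclusion fails for every finite $N$.
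\end{theorem}

\begin{proof}
We first show that $a\ne b$ forces $x=0$. Put $\lambda=8r^2m$, $D=2\lambda-1$ and $M=2D$, so that $M+D<N$. Let $p$ be the radius of $a$. Given $j\in\Z$, choose a set $I\ni j$ of $\lambda$ consecutive integers. It contains at least $8r^2$ sensors. The restrictions of the $2\lambda$ pairs $(A^lx,B^lz)$, $0\le l\le D$, lie in the space $Z$ of Proposition \ref{dimension}, so they are linearly dependent. Hence there is a nonzero polynomial $P_j$, of degree $d_j\le D$, with
\[
P_j(A)x=0\quad\text{on }[j-2pD,\ j+2pD].
\]

Let $u=P_0(A)x$. Then $u=0$ on $[-2pD,2pD]$. Moreover, for every $j$,
\[
P_j(A)u=P_0(A)P_j(A)x=0\quad\text{on }[j-pD,\ j+pD].
\]
The operator $P_j(A)$ is convolution with a filter supported in $[-pd_j,pd_j]$ whose entries at $\pm pd_j$ are nonzero. The equation at the point $j-pd_j$ therefore expresses $u(j)$ as a linear combination of the $2pd_j$ values to its left. The equation at $j+pd_j$ does the same with the values to its right. By induction outwards from $[-2pD,2pD]$, we get $u=0$ on $\Z$. Thus $P_0(\hat a)\hat x=0$. Since $P_0(\hat a)$ is a nonzero trigonometric polynomial, $x=0$.

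Under the hypotheses of the theorem we therefore have $a=b$. Then $(a,x-z)$ agrees with $(2a,0)$ on $(\Omega,N)$. Since $2a\in\cF_r$ and $2a\ne a$, the first part gives $x-z=0$.

If the gaps are unbounded, then $\Omega$ misses $[j-rN,j+rN]$ for some $j$. Changing $x(j)$ does not affect the samples \eqref{samples}.
\end{proof}

The last argument also shows that, for fixed $r$, the number of time levels must grow at least linearly in $m$.

\section{Perturbation analysis}\label{sec:stable}

We return to low pass filters, with no assumption of smoothness or finite support, and ask for an error bound that uses finitely many time levels. For a known filter, the instability of $m\Z$ is caused by a sinusoid that vanishes on the lattice \cite{LV,flow}. When two unknown filters are compared, the relevant objects are sums of two sinusoids.

\begin{definition}
For $\theta,\phi\in[0,\pi]$, let $\cE(\theta,\phi)$ be the span of the sequences $e^{\pm ik\theta}$ and $e^{\pm ik\phi}$, $k\in\Z$. A set $\Omega$ is \emph{resonant} if there are $\theta,\phi$ with the following property: for every $L$ there are a set $I$ of $L$ consecutive integers and a nonzero $u\in\cE(\theta,\phi)$ that vanishes on $\Omega\cap I$.
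\end{definition}

\begin{proposition}\label{bands}
If $\Omega$ is not resonant, there are $\delta,K>0$ such that
\begin{equation}\label{sampling}
\|u\|\le K\|u|_\Omega\|
\end{equation}
whenever $u\in\ell^2(\Z)$ and, for some $\theta,\phi\in[0,\pi]$, the function $\hat u$ vanishes outside the $\delta$-neighborhood of $\{\pm\theta,\pm\phi\}$.
\end{proposition}

\begin{proof}
Fix $\theta$ and $\phi$. Choose $L\ge5$ such that no nonzero element of $\cE(\theta,\phi)$ vanishes on $\Omega\cap I$, for any set $I$ of $L$ consecutive integers. Let $Q$ be the monic polynomial whose roots, all simple, are the distinct numbers among $e^{\pm i\theta},e^{\pm i\phi}$. Let $(Su)(k)=u(k+1)$.

Suppose that $u\in\C^I$ satisfies $(Q(S)u)(k)=0$ at every $k$ where this expression is defined. Then $u$ is the restriction of an element of $\cE(\theta,\phi)$. If $u$ also vanishes on $\Omega\cap I$, it is zero. Up to translation there are only finitely many configurations $(I,\Omega\cap I)$. Hence there is $K_0$ such that
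\[
\|u|_I\|^2\le K_0^2\big(\|u|_{\Omega\cap I}\|^2+\|(Q(S)u)|_I\|^2\big)
\]
for all such $I$ and all $u\in\ell^2(\Z)$. Summing over a partition of $\Z$ gives
\[
\|u\|\le K_0\|u|_\Omega\|+K_0\|Q(S)u\| .
\]
Choose $\delta_0>0$ so that $|Q(e^{i\xi})|\le1/(2K_0)$ within distance $2\delta_0$ of $\{\pm\theta,\pm\phi\}$. If $\hat u$ vanishes outside that set, the last term is at most $\|u\|/2$. So \eqref{sampling} holds with $K=2K_0$ and $\delta=\delta_0$ for all pairs $(\theta',\phi')$ with $|\theta'-\theta|<\delta_0$ and $|\phi'-\phi|<\delta_0$. Finitely many of these squares cover $[0,\pi]^2$. Take the smallest $\delta$ and the largest $K$.
\end{proof}

For $\delta,h>0$, let $\cA(\delta,h)$ be the set of all $a\in\cA$ such that $|\hat a|\le1$ and
\[
|\hat a(\theta)-\hat a(\theta')|>h\quad\text{whenever }\theta,\theta'\in[0,\pi]\text{ and }|\theta-\theta'|\ge\delta .
\]
By compactness, every $a\in\cA$ with $|\hat a|\le1$ lies in $\cA(\delta,h)$ once $h$ is small enough.

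\begin{theorem}\label{stable}
Let $\Omega\subset\Z$.
\begin{enumerate}
\item Suppose that $\Omega$ is not resonant, and take $\delta$ from Proposition \ref{bands}. For every $h>0$ there are $N,C<\infty$, depending only on $\Omega$ and $h$, such that
\begin{equation}\label{lipschitz}
\|x-z\|+\|(a-b)*z\|\le C\max_{0\le l<N}\big\|(a^l*x-b^l*z)|_\Omega\big\|
\end{equation}
for all $a,b\in\cA(\delta,h)$ and all $x,z\in\ell^2(\Z)$.
\item Suppose that $\Omega$ is resonant. Then there are $a,b\in\cA$ with $|\hat a|,|\hat b|\le1$ for which no choice of $N$ and $C$ makes \eqref{lipschitz} true for all $x,z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We localize in the spectrum, in the spirit of the wave packet tests for observability \cite{RTTT}. Let $E$ be the left side of \eqref{lipschitz}. For $f\in C^1[-1,1]$ put
\[
Y(f)=f(A)x-f(B)z=f(A)(x-z)+(f(A)-f(B))z ,
\]
and let $\|f\|_{C^1}=\max(\|f\|_\infty,\|f'\|_\infty)$. Since $|f(\hat a)-f(\hat b)|\le\|f'\|_\infty|\hat a-\hat b|$, we have
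\begin{equation}\label{upper}
\|Y(f)\|\le\|f\|_{C^1}E .
\end{equation}
Write $t$ for the identity function. Then $x-z=Y(1)$ and $(A-B)z=Y(t)-AY(1)$, so
\begin{equation}\label{lower}
E\le2\|Y(1)\|+\|Y(t)\| .
\end{equation}

Let $\chi_1,\dots,\chi_n$ be a smooth partition of unity on $[-1,1]$, with each function supported in an interval of length $h$. Let $f_1,\dots,f_{2n}$ be the functions $\chi_j$ and $t\chi_j$. The Fourier transform of $Y(f_j)$ vanishes outside $\hat a^{-1}(J)\cup\hat b^{-1}(J)$ for an interval $J$ of length $h$. By the definition of $\cA(\delta,h)$, this set lies in the $\delta$-neighborhood of some $\{\pm\theta,\pm\phi\}$. So \eqref{lower} and \eqref{sampling} give
\[
E\le2\sum_{j=1}^{2n}\|Y(f_j)\|\le2K\sum_{j=1}^{2n}\|Y(f_j)|_\Omega\| .
\]
Choose polynomials $P_j$ with $\|f_j-P_j\|_{C^1}\le1/(8nK)$. They depend only on $h$ and $K$. By \eqref{upper},
\[
E\le2K\sum_{j=1}^{2n}\|Y(P_j)|_\Omega\|+\frac E2 .
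\]
Let $N$ exceed the degrees of all the $P_j$. Each $Y(P_j)$ is then a fixed linear combination of the sequences $a^l*x-b^l*z$ with $l<N$, and \eqref{lipschitz} follows.

(2) Take $\theta,\phi$ from the definition of resonance, and put
\[
\hat a(\xi)=\tfrac12(\cos\xi-\cos\theta),\qquad\hat b(\xi)=\tfrac12(\cos\xi-\cos\phi).
\]
Given $L$, take $I$ and $u$ as in that definition. Normalize $u$ so that its coefficients with respect to the distinct exponentials form a unit vector. Write $u=u_1-u_2$, where $u_1$ has frequencies $\pm\theta$ and $u_2$ has frequencies $\pm\phi$; if $\theta=\phi$, take $u_2=0$. Then $a*u_1=b*u_2=0$.

Let $x=\mathbf 1_Iu_1$ and $z=\mathbf 1_Iu_2$. The sequence $x-z$ vanishes on $\Omega$, and $\|x-z\|^2=L+O(1)$. The sequences $a*x$ and $b*z$ are bounded uniformly in $L$, and each has at most four nonzero entries, at the ends of $I$. Since $A$ and $B$ are contractions, $\|a^l*x-b^l*z\|$ is bounded uniformly in $L$ and $l\ge1$. Letting $L\to\infty$ contradicts \eqref{lipschitz}.
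\end{proof}

\begin{corollary}
In the setting of Theorem \ref{stable}(1), suppose that $|\hat x|\ge\eta>0$ almost everywhere. Suppose also that, at each of the $N$ time levels, the samples of both $(a,x)$ and $(b,z)$ are within $\epsilon$ of the same noisy data in $\ell^2(\Omega)$. Then
\[
\|x-z\|+\eta\,\|a-b\|\le2C\epsilon .
\]
\end{corollary}

\begin{proof}
Exchange the two pairs in \eqref{lipschitz} and use $\|(a-b)*x\|\ge\eta\|a-b\|$.
\end{proof}

\begin{example}
Sets with unbounded gaps are resonant. So is $m\Z$ for $m\ge2$, because $\sin(\pi k/m)$ vanishes on it. On the other hand, a nonzero element of $\cE(\theta,\phi)$ cannot vanish at four consecutive integers. Hence $\Lambda+\{0,1,2,3\}$ is not resonant for any set $\Lambda$ with bounded gaps.
\end{example}

\begin{example}
Clusters of sensors are not needed. For every irrational $\gamma>1$, the set $\Omega=\{\lfloor\gamma j\rfloor:j\in\Z\}$, which has density $1/\gamma$, is not resonant.

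To see this, note that $\lfloor\gamma j\rfloor\equiv\rho\pmod q$ exactly when $\gamma j/q\in[\rho/q,(\rho+1)/q)$ modulo $1$. An irrational rotation returns to each arc with bounded gaps, so $\Omega$ meets every residue class in a set with bounded gaps. Suppose that $\Omega$ is resonant. Translate the sets $I$ so that they start at $0$, normalize $u$, and let $L\to\infty$ along a subsequence. We obtain a nonzero $u\in\cE(\theta,\phi)$ that vanishes on $\Omega'\cap\N$, where $\Omega'$ is a pointwise limit of translates of $\Omega$. The set $\Omega'$ still meets every residue class in a set with bounded gaps.

The Skolem--Mahler--Lech theorem \cite{Lech} says that the zero set in $\N$ of a complex linear recurrence sequence differs by a finite set from a union of residue classes modulo some $q$. Here every class contains infinitely many zeros, so $u(k)=0$ for all large $k$. This forces $u=0$, a contradiction.
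\end{example}

\section{Conclusion}\label{sec:end}

For low pass filters observed at all times, the positions of the sensors play no role in uniqueness. Any four of them determine the filter and every signal in $X_*$, no three of them do so for all of $X$, and the class $X_*$ cannot be enlarged. The positions matter when time is limited. For filters in $\cF_r$ and nonzero signals in $\ell^2(\Z)$, finitely many levels suffice exactly when the gaps are bounded. For low pass filters with symbols bounded by one, the Lipschitz estimate \eqref{lipschitz} is available for every pair of filters exactly when the sensor set is not resonant.

The four-sensor theorem is a uniqueness statement only, since by Theorem \ref{stable}(2) no finite set satisfies \eqref{lipschitz} for all filters. We have not optimized the factor $48r^2$ in Theorem \ref{gaps}, and the constants in Theorem \ref{stable} are not explicit. We do not know whether a number of time levels depending on $m$ alone determines every pair in $\cA\times X_*$ on every set with gaps at most $m$.

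\end{document}
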